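# A volume method for synchronization on the unit sphere beyond hemispheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the classical continuous-time consensus protocol for $n$ agents on the unit sphere in $\mathbb R^d$. The weights are directed and time-varying, the gains are constant or grow slowly with distance, and the linearization at consensus has a finite mixing time $\tau$. The known convergence theorem for switching networks requires the agents to start in a hemisphere, which covers a vanishing fraction of the state space when $n\ge(2+\epsilon)d$. We prove uniform exponential convergence on a set whose complement has relative volume at most $CHe^{-\eta d/\sqrt n}$, with absolute constants $C,\eta>0$. For weight-balanced networks $H=n$. In general $H=n^2(1+\Delta\tau)$, where $\Delta$ bounds the weighted degrees. Thus, if the network is balanced or $\Delta\tau$ is polynomial in $n$, all but a vanishing fraction of the initial states reach consensus when $n=o(d^2/\log^2d)$. The proof bounds the distance from the origin of a lifted trajectory. An example shows that this bound can fail when $n\gg d^2$.

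## 1 Introduction

This paper concerns $n$ agents on $\mathbb S^{d-1}$, each steering toward a weighted sum of its neighbors in a switching directed graph. The question is how large the region of attraction of consensus is. For constant or slowly growing gains, we show that it fills nearly the whole state space for up to almost $d^2$ agents, provided the network is weight-balanced or does not mix too slowly. The main result is Proposition 6.

Our starting point is the hemisphere theorem of Thunberg, Markdahl, Bernard and Gonçalves (2018). For uniformly quasi-strongly connected switching graphs, it gives uniform asymptotic stability of consensus relative to each closed ball in an open hemisphere. For fixed digraphs, hemisphere results were obtained by Lageman and Sun (2016) and, with exponential convergence, by Zhang and Zhu (2019). By Wendel (1962), $n$ independent uniform points lie in a common hemisphere with probability
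$$2^{1-n}\sum_{k=0}^{d-1}\binom{n-1}{k}.$$
Geshkovski et al. (2025) use this formula to obtain clustering from random initial states. It tends to zero when $d\to\infty$ and $n\ge(2+\epsilon)d$, so hemisphere arguments stop at about $2d$ agents.

Beyond hemispheres, Markdahl et al. (2018) proved almost global consensus for fixed connected undirected graphs and $d\ge3$, using the gradient structure. That structure is lost under switching or directed coupling. Indeed, for the discrete-time protocol on directed graphs with $d=2,3$, Sidorenko and Thunberg (2026b) found attracting rotations that rule out almost global consensus. We therefore bound the volume of the exceptional set instead of trying to show that it is null. We know of no earlier result that covers most initial states of general balanced switching networks with $n\ge(2+\epsilon)d$.

We use the lifting of Thunberg et al. (2018), who proposed it as a route to global results and identified the origin of the lifted space as the obstacle. We also write the state as a nonnegative, state-dependent matrix applied to the initial state, as Sidorenko and Thunberg (2026a) do in discrete time. The new step is an estimate that expresses the row norms of this matrix through the divergence of explicit vector fields. Since a divergence integrates to zero, large rows must be rare.

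Three general ideas are borrowed: Kato-type domination (Hess et al., 1977), divergence conditions for convergence from most initial states (Rantzer, 2001), and tail bounds from Stein-type identities (Chatterjee, 2007).

## 2 Preliminaries

Let $n,d\ge2$, and let $\mu$ be the uniform probability measure on $\mathcal M=(\mathbb S^{d-1})^n$, which carries the product metric. The state is $x(t)\in\mathcal M$ and the initial state is $\xi=x(0)$.

An *array* $u=(u_1,\dots,u_n)$ has entries in a Euclidean space. Matrices of size $n\times n$ act on its agent index, and $\operatorname{diam}u=\max_{i,j}|u_i-u_j|$. For matrices, $|\cdot|$ is the Frobenius norm. The letter $C$ denotes absolute constants that may change from line to line. Differential relations hold for almost every $t$.

Put
$$\Pi_i=I-x_ix_i^T,\qquad c_{ij}=\langle x_i,x_j\rangle,\qquad \sigma_{ij}=1-c_{ij}=\tfrac12|x_i-x_j|^2 .$$
The closed-loop system is
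$$\dot x_i=\Pi_i\sum_jb_{ij}x_j,\qquad b_{ij}=a_{ij}(t)\,g_{ij}(\sigma_{ij}).\tag{1}$$
The *weights* $a_{ij}(t)\ge0$ are measurable, locally bounded and independent of the state, with $a_{ii}=0$. **Throughout the paper** the *gains* satisfy
$$g_{ij}\in C^1([0,2]),\qquad g_{ij}(0)=1,\qquad 0\le\gamma_{ij}:=g_{ij}'/g_{ij}\le\tfrac12 .\tag{2}$$
The standard protocol $g_{ij}\equiv1$ is included, as are $1+\sigma/2$ and $e^{\sigma/2}$. In the notation of Thunberg et al. (2018), $f_{ij}(s)=f_{ij}(0)g_{ij}(s^2/2)$, and $a_{ij}(t)=f_{ij}(0)$ when $j$ is a neighbor of $i$. Their class of gains is larger than (2).

Next we describe the network. Let $(Lu)_i=\sum_ja_{ij}(u_i-u_j)$, and let $P(t,s)$ be the stochastic transition matrix of $\dot u=-L(t)u$. We call $\tau>0$ a *mixing time* if
$$\sum_k\min\{P_{ik}(s+\tau,s),P_{jk}(s+\tau,s)\}\ge\tfrac12\qquad\text{for all }i,j\text{ and }s\ge0.\tag{3}$$
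Under the assumptions of the hemisphere theorem (uniform quasi-strong connectivity, a dwell time and fixed edge weights), a mixing time exists by the standard theory of linear consensus (Moreau, 2004; Lin et al., 2007). Let $\Delta=\sup_t\max_i\sum_ja_{ij}(t)$.

For a constant vector $\pi$ with all $\pi_i\ge1$, we measure imbalance by
$$\beta_i(t)=\Big|\sum_j(\pi_ja_{ji}-\pi_ia_{ij})\Big|,\qquad B_\pi(T)=\sum_i\pi_i+\int_0^T\sum_i\beta_i\,dt .$$
For scalar arrays, $|\pi^TLu|\le\sum_i\beta_i|u_i|$. The network is *balanced* if $\beta\equiv0$ for $\pi=\mathbf 1$. Every time-varying network with symmetric weights is balanced.

Finally, the *lifted system* of Thunberg et al. (2018) is
$$\dot z_i=\sum_jb_{ij}\frac{|z_i|}{|z_j|}(z_j-z_i),\qquad z(0)=\xi,\tag{4}$$
with $x_i=z_i/|z_i|$. For $0<r\le1$ define the compact sets
$$\mathcal S_r(T)=\{\xi:\ |z_i(t)|\ge r\text{ for all }i\text{ and all }t\in[0,T]\},\qquad \mathcal S_r=\bigcap_T\mathcal S_r(T).$$

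## 3 Hemispheres and the lifted system

We first show that $\mathcal S_r$ can take the place of a ball in a hemisphere. Along a solution of (1), define
$$(Mu)_i=\sum_jb_{ij}(u_j-c_{ij}u_i),\qquad q_i=\sum_jb_{ij}\sigma_{ij}.$$
Then $\dot x=Mx$ and $M\mathbf 1=q$. Let $\Phi(t,s)$ be the transition matrix of $M$. It is nonnegative with positive diagonal, because the off-diagonal entries of $M$ are nonnegative.

Let $\varphi_i(t)\in\mathbb R^n$ be the $i$th row of $\Phi(t,0)$, and put
$$m_i=\sum_j\varphi_{ij},\qquad \rho_i=|\varphi_i|^2,\qquad \mathcal D[F]_i(t)=\int_0^t\sum_k\Phi_{ik}(t,s)F_k(s)\,ds .$$
Thus $x_i(t)=\sum_j\varphi_{ij}(t)\xi_j$.

**Proposition 1.** *The matrix $N=M+L$ is nonnegative with row sums $q_i$. Moreover, $\Phi\ge P$ entrywise, $m=\mathbf 1+\mathcal D[q]\ge\mathbf 1$, and the solution of (4) is $z_i=x_i/m_i$.*

*Proof:* By (2), $1\le g_{ij}\le e^{\sigma_{ij}/2}$. Also $c_{ij}\le e^{-\sigma_{ij}}$, so $g_{ij}c_{ij}\le1$. Hence $N_{ij}=a_{ij}(g_{ij}-1)\ge0$ for $j\ne i$, and $N_{ii}=\sum_ja_{ij}(1-g_{ij}c_{ij})\ge0$. The row sums are $M\mathbf 1=q$.

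Variation of constants gives $\Phi\ge P$. Applied to $\frac d{dt}(m-\mathbf 1)=M(m-\mathbf 1)+q$, it gives the formula for $m$. Since $\dot x=Mx$ and $\dot m=Mm$, the quotient $z_i=x_i/m_i$ satisfies $\dot z_i=\sum_jb_{ij}(m_j/m_i)(z_j-z_i)$. This is (4). ∎

**Proposition 2.** *Suppose $\tau$ is a mixing time.*

(a) *If $\xi\in\mathcal S_r(T)$ and $t\le T$, then*
$$r\operatorname{diam}x(t)\le\operatorname{diam}z(t)\le2e^{-rt/(2\tau)}\operatorname{diam}\xi .$$
*If $\xi\in\mathcal S_r$, the $x_i$ converge to a common point.*

(b) *If $\langle\xi_i,w\rangle\ge r$ for some unit vector $w$ and all $i$, then $\xi\in\mathcal S_r$.*

(c) *The region of attraction of consensus equals $\bigcup_{r>0}\mathcal S_r$.*

*Proof:* We have $z(t)=\Psi(t,s)z(s)$, where $\Psi_{ij}(t,s)=\Phi_{ij}(t,s)m_j(s)/m_i(t)$ is stochastic. So the convex hull of the $z_i(t)$ shrinks with time, which proves (b).

For $\xi\in\mathcal S_r(T)$ and $s\le t\le T$, Proposition 1 gives $\Psi(t,s)\ge rP(t,s)$. By (3), any two rows of $\Psi(s+\tau,s)$ then share mass at least $r/2$. Hence $\operatorname{diam}z$ contracts by the factor $1-r/2$ over each such interval, which gives the second inequality in (a). The first holds because $rx_i$ is the projection of $z_i$ onto the ball of radius $r$. For $\xi\in\mathcal S_r$, the nested hulls shrink to a nonzero point, so the $x_i$ converge.

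If consensus is reached, the $x_i(t_0)$ lie in an open hemisphere for some $t_0$. The hull of the $z_i(t_0)$ then misses the origin, so $\inf_{i,t}|z_i(t)|>0$. Together with (a), this proves (c). ∎

Parts (a) and (b) recover the hemisphere theorem for the gains (2), with an exponential rate. It remains to show that $\mathcal S_r$ is large.

## 4 The volume method

Call $\xi$ *$t$-regular* if $|\varphi_i(s)|\le3$ for all $i$ and all $s\le t$. In that case $m_i(s)\le3\sqrt n$, so $\xi\in\mathcal S_{1/(3\sqrt n)}(t)$. We will show that few initial states fail to be regular. Gradients and divergences are taken on $\mathcal M$ with respect to $\xi$. By (2), $x(t)$ and $\Phi(t,0)$ are $C^1$ in $\xi$.

### 4.1 Variations

A *variation* is a solution, with $v_i\perp x_i$, of the linearization of (1):
$$\dot v_i=(Mv)_i+\sum_jb_{ij}\sigma'_{ij}\,(x_i+\gamma_{ij}\Pi_ix_j),\tag{5}$$
$$\sigma'_{ij}=-\langle v_i,x_j\rangle-\langle x_i,v_j\rangle=\langle x_i-x_j,v_i-v_j\rangle .$$
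Let $J_{ik}(t,s)$ be the $d\times d$ blocks of its transition operator, extended by zero in the direction $x_k(s)$. Write $J_{ij}=J_{ij}(t,0)$ and $J_i=[J_{i1},\dots,J_{in}]$.

An array is *admissible* if it is obtained by stacking finitely many variations and solutions of $\dot u=Mu$. The arrays $\varphi$ and $J$ are examples.

**Proposition 3.**

(a) *The operator norm of $J_{ik}(t,s)$ is at most $\Phi_{ik}(t,s)$. In particular, $|J_i|^2\le d\rho_i$.*

(b) *Every admissible $u$ satisfies*
$$\frac d{dt}|u_i|^2\le(M|u|^2)_i-\sum_jb_{ij}|u_i-u_j|^2+\sum_jb_{ij}\sigma_{ij}\big(|u_i|^2+|u_j|^2\big),\tag{6}$$
*where $|u|^2$ is the array with entries $|u_k|^2$.*

(c) *If $\xi$ is $t$-regular and $u$ is admissible with all $|u_k|\le\kappa$ on $[0,t]$, then*
$$\mathcal D\Big[\sum_lb_{kl}|x_k-x_l|\,|u_k-u_l|\Big]_i(t)\le C\kappa\sqrt n .\tag{7}$$

*Proof:* For a variation,
$$\langle v_i,\dot v_i\rangle=\sum_jb_{ij}\Big(\langle v_i,v_j\rangle-\gamma_{ij}\langle v_i,x_j\rangle\langle x_i,v_j\rangle-\gamma_{ij}\langle v_i,x_j\rangle^2-c_{ij}|v_i|^2\Big).\tag{8}$$

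(a) Suppose $x_j\ne\pm x_i$. Split $v_i$ and $v_j$ into components along the oriented great circle through $x_i,x_j$ and components orthogonal to its plane. The first two terms in (8) pair the orthogonal components with coefficient $1$. They pair the tangential components with coefficient $c_{ij}+\gamma_{ij}(1-c_{ij}^2)$, which lies in $[-1,1]$ by (2). So these two terms sum to at most $|v_i||v_j|$. The same bound is immediate if $x_j=\pm x_i$.

Therefore $\frac d{dt}|v_i|\le(M|v|)_i$ where $v_i\ne0$. This also holds almost everywhere on $\{v_i=0\}$, where the left side vanishes and the right side is nonnegative. Variation of constants gives $|v_i(t)|\le\sum_k\Phi_{ik}(t,s)|v_k(s)|$.

(b) If $\dot u=Mu$, expanding the squares gives
$$\frac d{dt}|u_i|^2=(M|u|^2)_i-\sum_jb_{ij}|u_i-u_j|^2+q_i|u_i|^2 .$$
For a variation, (8) adds $b_{ij}$ times
$$-2\gamma_{ij}\big(\langle v_i,x_j\rangle^2+\langle v_i,x_j\rangle\langle x_i,v_j\rangle\big)\le\tfrac14\langle x_i-x_j,v_j\rangle^2\le\tfrac12\sigma_{ij}|v_j|^2 .$$
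So (6) holds in both cases, and it is additive under stacking.

(c) Integrating (6) against $\Phi$ and using $\mathcal D[q]\le m$ gives
$$\mathcal D\Big[\sum_lb_{kl}|u_k-u_l|^2\Big]_i\le3\kappa^2m_i .$$
Also $\mathcal D[\sum_lb_{kl}|x_k-x_l|^2]_i=2\mathcal D[q]_i\le2m_i$. Apply the Cauchy–Schwarz inequality and $m_i\le3\sqrt n$. ∎

### 4.2 A divergence estimate

For each agent $i$ and time $t$, define a vector field $V_{i,t}$ on $\mathcal M$ by
$$[V_{i,t}(\xi)]_j=\varphi_{ij}(t)\,(I-\xi_j\xi_j^T)\,x_i(t),\qquad j=1,\dots,n .$$
It moves each initial state toward $x_i(t)$ in proportion to its contribution to $x_i(t)$. Note that $|V_{i,t}|\le|\varphi_i(t)|$.

**Proposition 4.** *At every $t$-regular $\xi$,*
$$|\nabla\rho_i(t)|\le C\sqrt n\,|\varphi_i(t)|,\qquad \big|\operatorname{div}V_{i,t}-(d-1)(\rho_i(t)-1)\big|\le C\sqrt n .$$

*Proof:* Differentiating $\dot\varphi=M\varphi$ in the direction of a variation $v$ gives
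$$\partial_v\varphi_i=\mathcal D\Big[\sum_lb_{kl}\sigma'_{kl}\,\chi_{kl}\Big]_i,\qquad \chi_{kl}=\varphi_k+\gamma_{kl}(\varphi_l-c_{kl}\varphi_k)\in\mathbb R^n,\tag{9}$$
and $|\chi_{kl}|\le6$. If $\sum_j|v_j(0)|^2=1$, then $|v_k|\le|\varphi_k|\le3$ by Proposition 3(a). Since $|\sigma'_{kl}|\le|x_k-x_l||v_k-v_l|$, (7) gives $|\partial_v\varphi_i|\le C\sqrt n$. This proves the first bound.

For the second, fix $i$, $t$ and $\xi$. Let $v^{(j)}$ be the variation whose initial value is $(I-\xi_j\xi_j^T)x_i(t)$ at agent $j$ and zero elsewhere. For a $C^1$ map $F:\mathbb S^{d-1}\to\mathbb R^d$, the divergence at $y$ of its tangential part is the tangential trace of $DF$ minus $(d-1)\langle y,F\rangle$. Because $\sum_j\varphi_{ij}\langle\xi_j,x_i\rangle=|x_i|^2=1$, we obtain
$$\operatorname{div}V_{i,t}=\sum_j\partial_{v^{(j)}}\varphi_{ij}+\sum_j\varphi_{ij}\operatorname{tr}J_{ij}-(d-1).\tag{10}$$
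The following two claims estimate the two sums.

**Claim 1:** $\big|\sum_j\partial_{v^{(j)}}\varphi_{ij}\big|\le C\sqrt n$.

Stack the $v^{(j)}$ into an admissible array $u$. By Proposition 3(a), $|v_k^{(j)}|\le\varphi_{kj}$, so $|u_k|\le3$. Take the $j$th component of (9) for $v^{(j)}$ and sum over $j$. By the Cauchy–Schwarz inequality in $j$, the integrand is bounded by $6\sum_lb_{kl}|x_k-x_l||u_k-u_l|$. The claim follows from (7).

**Claim 2:** $\big|\sum_j\varphi_{ij}\operatorname{tr}J_{ij}-(d-1)\rho_i\big|\le C\sqrt n$.

For $s\le t$ let $\alpha_k(s)=\langle\varphi_k(s),\varphi_i(t)\rangle$. Then
$$\dot\alpha=M\alpha,\qquad|\alpha_k|\le9,\qquad\alpha_j(0)=\varphi_{ij}(t),\qquad\alpha_i(t)=\rho_i(t).$$
For a fixed $w\in\mathbb R^d$, consider the tangent array $\tilde v_k=\alpha_k\Pi_kw$. Let $R_k$ be its time derivative minus the right side of (5) evaluated at $\tilde v$. Both have component $-\langle\tilde v_k,\dot x_k\rangle$ along $x_k$, so $R_k=\Pi_kR_k$. Moreover,
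$$\Pi_k\dot{\tilde v}_k=\dot\alpha_k\Pi_kw-\sum_lb_{kl}\,\alpha_k\langle x_k,w\rangle\Pi_kx_l,$$
$$\Pi_k(M\tilde v)_k=\dot\alpha_k\Pi_kw-\sum_lb_{kl}\,\alpha_l\langle x_l,w\rangle\Pi_kx_l .$$
Including the last term of (5), we find $R_k=\sum_lb_{kl}\langle\zeta_{kl},w\rangle\Pi_kx_l$, where
$$\zeta_{kl}=\alpha_lx_l-\alpha_kx_k+\gamma_{kl}\big[(\alpha_k-\alpha_l)(x_l-x_k)+\sigma_{kl}(\alpha_kx_k+\alpha_lx_l)\big].$$
Here $|\zeta_{kl}|\le2|\alpha_k-\alpha_l|+18|x_k-x_l|$ and $|\Pi_kx_l|\le|x_k-x_l|$.

Variation of constants for (5), valid for every $w$, gives the matrix identity
$$\rho_i(t)\Pi_i(t)=\sum_j\varphi_{ij}J_{ij}+\int_0^t\sum_{k,l}b_{kl}\,\big(J_{ik}(t,s)\Pi_kx_l\big)\zeta_{kl}^T\,ds .$$
Take traces. Each term under the integral has rank at most one, so by Proposition 3(a) the trace of the integral is bounded in absolute value by
$$\mathcal D\Big[\sum_lb_{kl}|x_k-x_l|\big(2|\alpha_k-\alpha_l|+18|x_k-x_l|\big)\Big]_i .$$
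This is at most $C\sqrt n$, by (7) applied to $\alpha$ and to $x$. The claim follows, and (10) completes the proof. ∎

### 4.3 The volume of the regular set

Proposition 4 says that $V_{i,t}$ expands volume at a rate of order $d$ where $\rho_i\ge2$, while $\rho_i$ changes at a rate of order at most $\sqrt n$. To treat all times at once, we average these fields with weights whose total mass is controlled by $B_\pi$. No connectivity is needed here.

**Proposition 5.** *There are absolute constants $C,\eta>0$ such that, for every $\pi$ with $\pi_i\ge1$ and every $T\in(0,\infty]$,*
$$\mu\big(\mathcal S_{1/(3\sqrt n)}(T)\big)\ge1-C\,B_\pi(T)\,e^{-\eta d/\sqrt n}.$$

*Proof:* By a monotone limit, it suffices to take $T<\infty$. Write $B=B_\pi(T)\ge n$ and $p=\delta d/\sqrt n$. We will choose a small absolute constant $\delta\in(0,1)$ and then a large absolute constant $C_0$. The constants $C$ below depend on neither. We may assume
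$$C_0B\le e^{p/20},\tag{11}$$
since otherwise the statement is trivial with $\eta=\delta/20$ and $C=C_0$. In particular, $p\ge20\log C_0$ is large.

Let $h_i=\sum_ja_{ij}\sigma_{ij}$, so that $h_i\le q_i\le3h_i$, and let $\omega_i=\pi_ih_i+\beta_i$. For $t\le T$ define
$$\Omega_t=B+\int_0^t\sum_i\omega_i\,ds,\qquad Z_t=B+\int_0^t\sum_i\omega_i\rho_i^p\,ds,\qquad W_t=\int_0^t\sum_i\omega_i\rho_i^p\,V_{i,s}\,ds .$$

The proof has four steps. The first two show that $Z_t$ controls regularity. The third shows that $W_t/Z_t$ expands volume when $Z_t$ lies in a certain band. The fourth shows that the middle of this band has small measure.

**Claim 1:** If $\xi$ is $t$-regular, then $\Omega_t\le e^{p/10}$ and
$$\sum_i\pi_i\rho_i(t)^{p+1}+\frac1d\int_0^t\sum_{i,j}\pi_ia_{ij}\rho_i^p\,|J_i-J_j|^2\,ds\le CpZ_t .\tag{12}$$

By Proposition 1, $\dot m=-Lm+Nm$ and $Nm\ge q$. Hence
$$\frac d{dt}\pi^Tm\ge\sum_i\pi_iq_i-\sum_i\beta_im_i .$$
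With $m_i\le3\sqrt n$, this gives $\int_0^t\sum_i\pi_iq_i\le3\sqrt n\,B$. So $\Omega_t\le5B^2\le e^{p/10}$ by (11).

For (12), consider the admissible array $U_i=(\varphi_i,J_i/\sqrt{pd})$ and put $E_i=|U_i|^2$. By Proposition 3(a),
$$\rho_i\le E_i\le(1+1/p)\rho_i\le18,\qquad E_i^p\le3\rho_i^p .$$
From (6), $M=-L+N$ and $b_{ij}\ge a_{ij}$, we get
$$\dot E_i\le-(LE)_i-\sum_ja_{ij}|U_i-U_j|^2+Ch_i .$$
Multiply by $(p+1)\pi_iE_i^p$ and sum over $i$. By convexity, $(p+1)E_i^p(E_j-E_i)\le E_j^{p+1}-E_i^{p+1}$. Therefore
$$\frac d{dt}\sum_i\pi_iE_i^{p+1}+(p+1)\sum_{i,j}\pi_ia_{ij}E_i^p|U_i-U_j|^2\le\sum_i\beta_iE_i^{p+1}+Cp\sum_i\pi_ih_iE_i^p .$$
The right side is at most $Cp\sum_i\omega_i\rho_i^p$. Integrating and using $E_i(0)^{p+1}\le4$ yields (12).

**Claim 2:** If $Z_t(\xi)\le e^{2p}$, then $\xi$ is $t$-regular.

Otherwise, let $t_1\le t$ be the first time at which some $\rho_i$ equals $9$. Then $\xi$ is $t_1$-regular, and (12) gives $9^{p+1}\le Cpe^{2p}$. This is false for large $p$, because $e^2<9$.

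**Claim 3:** Let $u_t=\log Z_t$ and $Y_t=W_t/Z_t$. Wherever $p\le u_t\le2p$,
$$|Y_t|\le3,\qquad|\nabla u_t|\le d/30,\qquad\operatorname{div}Y_t\ge d/5 .$$

Such a point is $t$-regular by Claim 2, so $|Y_t|\le3$. By Claim 1 and the size of $p$, we also have $2^{p+1}\Omega_t\le Z_t/2$. Set
$$\Gamma=\int_0^t\sum_i|\nabla(\omega_i\rho_i^p)|\,ds .$$
Proposition 4 and $\rho_i^{p-1/2}\le1+\rho_i^p$ give
$$\int_0^t\sum_i\omega_i|\nabla\rho_i^p|\,ds\le Cp\sqrt n\,(\Omega_t+Z_t)\le Cp\sqrt n\,Z_t .$$
Next, $|\nabla\omega_i|\le\pi_i\sum_ja_{ij}|x_i-x_j||J_i-J_j|$. The Cauchy–Schwarz inequality and (12) give
$$\int_0^t\sum_i\rho_i^p|\nabla\omega_i|\,ds\le(2Z_t)^{1/2}(Cpd\,Z_t)^{1/2}.$$
Since $p\sqrt n=\delta d$ and $pd\le\delta d^2$, it follows that
$$|\nabla Z_t|\le\Gamma\le C\sqrt\delta\,d\,Z_t .$$

For all $\rho\ge0$ we have $\rho^p(\rho-1)\ge\rho^p-2^{p+1}$. Proposition 4 and $\sqrt n\le\delta d$ now imply
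$$\operatorname{div}W_t\ge(d-1)(Z_t-2^{p+1}\Omega_t)-C\sqrt n\,Z_t-3\Gamma\ge\big(\tfrac14-C\sqrt\delta\big)d\,Z_t .$$
Finally, $\operatorname{div}Y_t=Z_t^{-1}\operatorname{div}W_t-\langle\nabla u_t,Y_t\rangle$. A sufficiently small absolute $\delta$ gives the claim.

**Claim 4:** For every $t\le T$, $\ \mu\{5p/4\le u_t\le7p/4\}\le2e^{-p/4}$.

Let $\vartheta(u)=e^{\min\{u-p,\,2p-u\}}-1$ on $[p,2p]$, and let $\vartheta=0$ elsewhere. This function is Lipschitz, and $|\vartheta'|\le\vartheta+1$. Apply the divergence theorem to the Lipschitz field $\vartheta(u_t)Y_t$ on the closed manifold $\mathcal M$. By Claim 3,
$$\frac d5\int\vartheta(u_t)\,d\mu\le-\int\langle\nabla(\vartheta(u_t)),Y_t\rangle\,d\mu\le\frac d{10}\int\big(\vartheta(u_t)+1\big)\,d\mu .$$
Thus $\int\vartheta(u_t)\,d\mu\le1$. On the set in the claim, $\vartheta(u_t)\ge e^{p/4}-1$, and Markov's inequality gives the claim.

We now combine the claims. Let $\psi$ be $0$ below $5p/4$, $1$ above $7p/4$, and linear in between. Put $F(t)=\int\psi(u_t)\,d\mu$. The Poincaré inequality on a product of unit spheres states that $\operatorname{Var}_\mu f\le(d-1)^{-1}\int|\nabla f|^2d\mu$. With Claims 3 and 4, it gives
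$$F(1-F)=\operatorname{Var}_\mu\psi(u_t)+\int\psi(u_t)\big(1-\psi(u_t)\big)\,d\mu\le\Big(\frac n{\delta^2}+1\Big)2e^{-p/4}\le e^{-p/5}.$$
The last step uses (11) with $C_0\ge4/\delta^2$.

The function $F$ is continuous, $F(0)=0$ by (11), and $e^{-p/5}<1/4$. Hence $F$ never reaches $1/2$, and $F(T)\le2e^{-p/5}$. By Claim 2, $\psi(u_T)=1$ at every point that is not $T$-regular. These points therefore have measure at most $2e^{-p/5}$, which proves the proposition. ∎

### 4.4 Convergence beyond hemispheres

We can now state the main result.

**Proposition 6.** *Suppose the gains satisfy (2) and the network has a mixing time $\tau$. Let $0<r\le1/(4\sqrt n)$. The compact set $\mathcal S_r$ contains every configuration that lies in a ball $\{y\in\mathbb S^{d-1}:\langle y,w\rangle\ge r\}$ with $|w|=1$. For every $\xi\in\mathcal S_r$, the agents converge to a common point and*
$$\operatorname{diam}x(t)\le\frac2r\,e^{-rt/(2\tau)}\operatorname{diam}\xi\qquad(t\ge0).$$
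*Furthermore, with absolute constants $C,\eta>0$,*
$$\mu(\mathcal S_r)\ge1-C\,H\,e^{-\eta d/\sqrt n},$$
*where one may take*

(a) *$H=n$ if the network is balanced;*

(b) *$H=\sum_i\pi_i$ if $\pi^TL(t)=0$ for all $t$, for a constant $\pi$ with $\pi_i\ge1$;*

(c) *$H=n^2(1+\Delta\tau)$ for an arbitrary directed network.*

*Proof:* The inclusion and the convergence statements are in Proposition 2. Cases (a) and (b) are Proposition 5 with $T=\infty$.

For (c), let $T=6\sqrt n\,\tau\log(48\sqrt n)$ and take $\xi\in\mathcal S_{1/(3\sqrt n)}(T)$. By Proposition 2(a), $\operatorname{diam}z(T)\le1/(12\sqrt n)$. So the convex hull of the $z_i(T)$ is at distance at least $1/(4\sqrt n)$ from the origin. The hull shrinks with time, and therefore $\xi\in\mathcal S_r$. Now apply Proposition 5 with $\pi=\mathbf 1$, noting that
$$B_{\mathbf 1}(T)\le n+2n\Delta T\le Cn^2(1+\Delta\tau).\qquad∎$$

The exponential estimate gives both uniform stability and uniform attractivity for initial states in $\mathcal S_r$. For the gains (2), the proposition therefore contains the hemisphere theorem. It also gives $\mu(\mathcal S_r)\to1$ as $d\to\infty$ with $n=o(d^2/\log^2d)$, if the network is balanced or $\Delta\tau$ is polynomial in $n$. Case (b) applies to every fixed strongly connected digraph, with $1/H$ equal to the smallest entry of its stationary distribution.

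In the balanced case, even uniform connectivity can be dropped.

**Corollary 7.** *Suppose the gains satisfy (2), the network is balanced, and $\operatorname{diam}u(t)\to0$ for every solution of $\dot u=-L(t)u$ from every starting time. Then the solution of (1) converges to a consensus point for all initial states outside a set of measure at most $Cne^{-\eta d/\sqrt n}$.*

*Proof:* Time can be divided into consecutive intervals on each of which $P$ satisfies the inequality in (3). On $\mathcal S_{1/(3\sqrt n)}$, the proof of Proposition 2(a) contracts $\operatorname{diam}z$ by a fixed factor over each interval. Apply Proposition 5 with $T=\infty$. ∎

The last result shows that the range $n=o(d^2/\log^2d)$ given by Proposition 5 for polynomial imbalance is optimal up to the logarithm. This remains so if the radius $1/(3\sqrt n)$ is replaced by $e^{-n}$.

**Proposition 8.** *There is an absolute constant $C$ such that, whenever $n\ge Cd^2$, there is a network with $g_{ij}\equiv1$, a finite mixing time and $B_{\mathbf 1}(\infty)\le n^7$ for which $\mu(\mathcal S_{e^{-n}})\le Cd^2/n$.*

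*Proof:* Let $k=\lfloor(n-1)/2\rfloor$, $\varepsilon=1/(4k^2)$ and $T=n^5$. On $[0,T)$ the network has the following agents.

- There are $k$ leaders with no neighbors and constant states $w_1,\dots,w_k$.
- There are $k$ relays $y_1,\dots,y_k$. Relay $l$ gives weight $2$ to leader $l$ and weight $1$ to the hub.
- The hub $y_0$ gives weight $\varepsilon/k$ to each relay.

A leftover agent, if any, is isolated. From time $T$ on, use the complete graph with unit weights. A mixing time exists, and $B_{\mathbf 1}(\infty)\le n^7$.

A bar denotes the average over $1\le l\le k$. Put $s_l=\langle w_l,y_0\rangle$ and $\nu_l=|2w_l+y_0|=\sqrt{5+4s_l}\in[1,3]$. Let $\theta_l$ be the angle between $y_l$ and $2w_l+y_0$. Outside a set of measure $Cd^2/n$,
$$|\overline{w_l}|\le\frac1{100d},\qquad\Big|\overline{w_lw_l^T}-\frac Id\Big|\le\frac1{2d},\qquad\theta_l(0)\le\pi-k^{-2}\ \text{ for all }l .$$
The first two bounds follow from Markov's inequality, since both second moments are at most $1/k$. The third holds because a cap of angular radius $k^{-2}$ has measure at most $k^{-2}$.

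Let $\delta=1/(50d)$, so that $k^{-2}\le\delta$. Since $|\dot y_0|\le\varepsilon$, we have $\dot\theta_l\le-\sin\theta_l+\varepsilon$, and this is at most $-\varepsilon$ on $[k^{-2},\pi-k^{-2}]$. Hence $\theta_l\le\delta$ on $[t_0,T]$, where $t_0=4\pi k^2$.

By the mean value theorem, $-2s_l/\nu_l\ge-2s_l/\sqrt5+4s_l^2/27$. So on $[t_0,T]$ the quantity $\lambda=\overline{\langle y_0,y_l\rangle}$ satisfies
$$\overline{1/\nu_l}-\lambda\ge-2\,\overline{s_l/\nu_l}-\delta\ge\frac2{27d}-\frac1{50\sqrt5\,d}-\delta\ge2\delta .$$

For the relays and the hub, the equation $\dot m=Mm$ gives
$$\dot m_l\ge m_0-\nu_lm_l,\qquad\dot m_0=\varepsilon(\overline{m_l}-\lambda m_0).$$
Let $Q=m_0+\varepsilon(1-\delta)\overline{m_l/\nu_l}\ge1$. Using $|\dot\nu_l|\le\varepsilon$, we obtain on $[t_0,T]$
$$\dot Q\ge\varepsilon\delta\,m_0+\varepsilon(\delta-\varepsilon)\overline{m_l}\ge\tfrac12\varepsilon\delta\,Q .$$
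For large $C$ we have $\varepsilon\delta(T-t_0)/2\ge n+1$. Thus some $m_i(T)\ge Q(T)/2>e^n$, which means $|z_i(T)|<e^{-n}$. ∎

This example concerns the distance of the lifted trajectory from the origin. It does not show that consensus fails for $n\gg d^2$.

## 5 Conclusions

For gains satisfying (2), the hemisphere in the convergence theorem for switching networks can be replaced by the set of initial states whose lifted trajectories avoid a ball around the origin. This set has nearly full volume when $n=o(d^2/\log^2d)$, provided the network is balanced or $\Delta\tau$ is polynomial in $n$. Hemispheres have nearly full volume only up to about $2d$ agents.

Three questions remain open. The volume estimate does not cover gains outside (2). For general unbalanced networks, the bound in Proposition 6(c) is empty once $\log(\Delta\tau)$ exceeds a constant times $d/\sqrt n$. Finally, we do not know whether consensus remains typical beyond $d^2$ agents.
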